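# A SHORT PROOF OF THE DICHOTOMY FOR THREE-ELEMENT FINITE-VALUED CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber, Krokhin, and Powell classified the complexity of the finite-valued constraint satisfaction problem for core languages on a three-element domain. Such a language is tractable if it is submodular on a chain or skew bisubmodular. Otherwise it expresses MAX CUT, once variables may be fixed, and is NP-hard. We give a short proof of this theorem in full. We orient the pairs of values that arise as sets of minimizers of expressible unary functions, and the two tractable cases appear as the two ways to orient a path with two edges. A single greedy argument then yields both the defining inequalities of these cases and the exactness of the basic linear programming relaxation. No earlier result on valued constraints is assumed.

**Key words.** valued constraint satisfaction problem, dichotomy, submodularity, skew bisubmodularity, linear programming

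**AMS subject classifications.** 68Q25, 68Q17, 90C27

## 1. Introduction

Why should a three-element domain admit just two kinds of efficiently minimizable sums of functions? In the finite-valued constraint satisfaction problem VCSP(Γ), one minimizes a weighted sum of rational-valued functions taken from a fixed set Γ, called the constraint language. On two values, submodularity accounts for all tractable core languages, unless P = NP [2]. On three values, Huber, Krokhin, and Powell [6] showed that one more family is needed, namely the α-bisubmodular functions with 0 < α ≤ 1. This paper gives a direct proof of their classification, in which the two cases come from the same construction.

**Related work.** The proof in [6] first examines the expressible unary functions, in two case analyses. If all unary functions can be expressed, it invokes the classification of conservative languages by Kolmogorov and Živný [10], together with the theorem that a symmetric tournament pair implies submodularity on a chain (see [8, Appendix A]). Otherwise it combines a local characterization of α-bisubmodularity, Topkis's criterion [15], a hardness lemma from [2], and a numerical gadget. Tractability is derived from the general theory of the basic linear programming (LP) relaxation, for which see [8].

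Thapper and Živný [14] later proved a dichotomy for all finite domains, using hyperplane arrangements and Markov chains on operations. Their criterion is the existence of a binary symmetric fractional polymorphism. It does not by itself give the explicit list for three elements.

Several of our ingredients have earlier sources.

- The orientation in Lemma 3 is a version of the graph method of Kolmogorov and Živný [9, Lemmas 11 and 12], which goes back to Takhanov [13]. Jonsson, Kuivinen, and Thapper [7] adapted the method to nonconservative 0-1-valued languages. Pairs that minimize expressible unary functions are also central to [6, 14].
- The local conditions in Proposition 2 are those of [15] for chains, of [1] for α = 1, and of [6] for general α.
- The lower bounds in Proposition 2 come from the greedy construction of Edmonds [3], and our rounding is the one behind the Lovász extension [11]. For the skew bisubmodular versions, see [4, 5].
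- Our treatment of cores follows [6], with an extremal choice in place of an iteration.

**Contributions.** We prove the main theorem of [6], stated below as Theorem 1, for finite and infinite core languages on three elements. The simplification has three sources.

1. A two-line observation (Lemma 1) and the separation of two convex sets in the plane (Lemma 2) replace the case analyses of unary functions.
2. The orientation is used only to find a path with two edges. This treats conservative and nonconservative languages together, and no separate theorem about tournaments is needed.
3. The greedy lower bound is derived directly from the local conditions, for both tractable cases at once. This one argument replaces Topkis's criterion, the characterization of α-bisubmodularity in [6], and the general LP theory.

We assume only that MAX CUT is NP-hard, that linear programs can be solved in polynomial time, and that disjoint convex sets in the plane can be separated by a line.

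## 2. Preliminaries

### 2.1. Valued constraints

Throughout, D is a set with three elements. A *constraint language* Γ is a set of functions $f:D^n\to\mathbb Q$ of arities $n\ge1$. An *instance* $\mathcal I$ of VCSP(Γ) consists of a finite set of variables and an objective function

$$f_{\mathcal I}=\sum_{r=1}^{q} w_r\, f_r(\mathbf x_r),$$

where $f_r\in\Gamma$, $\mathbf x_r$ is a tuple of variables, and $w_r$ is a positive rational. The task is to find an assignment of values from D that minimizes $f_{\mathcal I}$. We write $\operatorname{Opt}(\mathcal I)$ for the set of these assignments.

VCSP(Γ) is *tractable* if VCSP(Γ′) can be solved in polynomial time for every finite Γ′ ⊆ Γ. It is *NP-hard* if VCSP(Γ′) is NP-hard for some finite Γ′ ⊆ Γ. The language Γ is a *core* if every $a\in D$ has an instance $\mathcal I_a$ of VCSP(Γ) all of whose optimal assignments use the value $a$.

### 2.2. Expressive power

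Let $\langle\Gamma\rangle$ consist of the functions obtained from objective functions of instances of VCSP(Γ) by minimizing over some (possibly none) of the variables. This set is closed under sums, positive rational multiples, renaming of variables, and minimization over a variable.

Let $\Gamma_c$ consist of the functions in Γ and those obtained from them by fixing some, but not all, variables to values in D. The hardness condition, which we will apply to $\Gamma_c$, is the following.

**(MC)** For some distinct $a,b\in D$, the language expresses a unary function $u$ with $\operatorname{argmin}u=\{a,b\}$ and a binary function $h$ with $h(a,b)=h(b,a)<h(a,a)=h(b,b)$.

For a binary function $f$ and ordered pairs $e=(a,b)$ and $e'=(c,d)$ of values, put

$$\delta_f(e,e')=f(a,c)+f(b,d)-f(a,d)-f(b,c).$$

Write $\bar e=(b,a)$. Reversing either of the two pairs changes the sign of $\delta_f$.

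### 2.3. Submodularity and skew bisubmodularity

Let $D=\{-1,0,1\}$. We consider two partial orders ⪯ on D. Orders and operations are extended to tuples coordinatewise. A *covering pair* is a pair $(a,b)$ such that $a\prec b$ and no element lies strictly between them.

*The chain case.* The order is $-1\prec0\prec1$, with covering pairs $(-1,0)$ and $(0,1)$. A function $f$ is *submodular* on this chain if, for all tuples $\mathbf a,\mathbf b$,

$$f(\min(\mathbf a,\mathbf b))+f(\max(\mathbf a,\mathbf b))\le f(\mathbf a)+f(\mathbf b).\tag{1}$$

*The skew case.* A real number $\alpha\in(0,1]$ is given. The covering pairs are $(0,-1)$ and $(0,1)$, and the elements $-1$ and $1$ are incomparable. For comparable $a,b$, let $a\wedge_0b$ be the smaller element and let $a\vee_0b=a\vee_1b$ be the larger. For $\{a,b\}=\{-1,1\}$, let $a\wedge_0b=a\vee_0b=0$ and $a\vee_1b=1$. A function $f$ is *α-bisubmodular* if, for all tuples $\mathbf a,\mathbf b$,

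$$f(\mathbf a\wedge_0\mathbf b)+\alpha f(\mathbf a\vee_0\mathbf b)+(1-\alpha)f(\mathbf a\vee_1\mathbf b)\le f(\mathbf a)+f(\mathbf b).\tag{2}$$

For a unary function $u$, inequality (2) is an identity on comparable arguments, and on the arguments $-1,1$ it reads

$$(1+\alpha)\,u(0)\le u(-1)+\alpha\,u(1).\tag{3}$$

All of these operations are idempotent, so (1) and (2) are preserved when variables are fixed.

## 3. Results

### 3.1. Cores

We begin with the two consequences of being a core that we need.

**PROPOSITION 1.** *Let Γ be a core.*

1. *For each $a\in D$ there is a unary $u_a\in\langle\Gamma_c\rangle$ with $\operatorname{argmin}u_a=\{a\}$.*
2. *If $\Gamma_c$ satisfies* (MC), *then* VCSP(Γ) *is* NP-*hard.*

*Proof.* Consider instances of VCSP(Γ) on the three variables $z_a$, $a\in D$, and regard their assignments as maps $s:D\to D$. Given any instance $\mathcal I$ and $\varphi\in\operatorname{Opt}(\mathcal I)$, form $\mathcal I_\varphi$ by replacing each variable $x$ with $z_{\varphi(x)}$. The cost of $s$ in $\mathcal I_\varphi$ equals the cost of $s\circ\varphi$ in $\mathcal I$. In particular, the identity map is optimal for $\mathcal I_\varphi$.

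Among the instances on the variables $z_a$ for which the identity is optimal, choose $\mathcal P$ with $|\operatorname{Opt}(\mathcal P)|$ as small as possible. Since $\mathcal P$ and $\mathcal I_\varphi$ share an optimal assignment, their sum has optimal set $\operatorname{Opt}(\mathcal P)\cap\operatorname{Opt}(\mathcal I_\varphi)$. Minimality gives $\operatorname{Opt}(\mathcal P)\subseteq\operatorname{Opt}(\mathcal I_\varphi)$. Hence, for every instance $\mathcal I$ of VCSP(Γ),

$$s\in\operatorname{Opt}(\mathcal P),\ \varphi\in\operatorname{Opt}(\mathcal I)\quad\Longrightarrow\quad s\circ\varphi\in\operatorname{Opt}(\mathcal I).\tag{4}$$

Taking $\mathcal I=\mathcal I_a$ for each $a$ shows that every $s\in\operatorname{Opt}(\mathcal P)$ is onto, and so is a permutation.

For item 1, fix $z_b=b$ in $f_{\mathcal P}$ for both $b\ne a$, and discard constant terms. The resulting function of $z_a$ is minimized only at $a$, because any other value gives a map that is not a permutation.

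For item 2, take $a,b,u,h$ from (MC). Given a graph $(V,E)$, form

$$\sum_{xy\in E}h(x,y)+W\sum_{x\in V}u(x).$$

For large $W$, its minimizers take values in $\{a,b\}$ and are exactly the maximum cuts. Expand each occurrence of $h$ and $u$ using fresh auxiliary variables. This gives an instance $\mathcal I$ over a fixed finite subset of $\Gamma_c$.

Now write each constraint of $\mathcal I$ as a function from Γ with some constant arguments, replace each constant $c$ by the variable $z_c$, and add $W'f_{\mathcal P}$. The result is an instance $\mathcal J$ over a fixed finite subset of Γ. For large $W'$, every $\varphi\in\operatorname{Opt}(\mathcal J)$ restricts on the variables $z_c$ to some $s\in\operatorname{Opt}(\mathcal P)$. Values of $W$ and $W'$ polynomial in the size of the graph suffice.

Since $s^{-1}=s^5$, repeated use of (4) shows that $s^{-1}\circ\varphi\in\operatorname{Opt}(\mathcal J)$. This assignment sends each $z_c$ to $c$. On such assignments $f_{\mathcal J}$ and $f_{\mathcal I}$ differ by a constant, so we obtain an optimal assignment for $\mathcal I$, and hence a maximum cut. ∎

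### 3.2. A characterization of the two classes

Fix either the chain case or the skew case. In the chain case, let $L$ be the space of all functions $D\to\mathbb R$. In the skew case, let $L$ be the subspace on which (3) holds with equality. In both cases $L$ contains the constants, and a member of $L$ can be given arbitrary values on any one chain in D.

Call $\ell:D^n\to\mathbb R$ *modular* if $\ell(\mathbf y)=\sum_i\ell_i(y_i)$ with all $\ell_i\in L$. Checking one coordinate at a time shows that modular functions satisfy (1), or respectively (2), with equality.

**PROPOSITION 2.** *In each of the two cases, the following are equivalent for $f:D^n\to\mathbb Q$.*

(a) *The function $f$ satisfies* (1) *in the chain case, or* (2) *in the skew case.*

(b) *Every binary $g$ obtained from $f$ by fixing all but two variables has $\delta_g(e,e')\le0$ for all covering pairs $e,e'$. In the skew case, in addition, every unary function obtained from $f$ by fixing all but one variable satisfies* (3).

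(c) *For every chain $K\subseteq D^n$ there is a modular $\ell\le f$ that equals $f$ on $K$.*

*Proof.* (a)⇒(b). For covering pairs $(a,b)$ and $(c,d)$, apply (1) or (2) to $g$ at the tuples $(a,d)$ and $(b,c)$. The unary condition is the unary case of (2).

(b)⇒(c). Extend $K$ to a maximal chain $\mathbf k^0\prec\dots\prec\mathbf k^m$, which starts at the least element of $D^n$. Each step changes one coordinate along a covering pair, and each coordinate climbs a chain in D. We can therefore choose $\ell_i\in L$ whose increment at each step in coordinate $i$ equals the increment of $f$ at that step. After adding a constant, $\ell=\sum_i\ell_i$ equals $f$ at every $\mathbf k^j$. The function $F=f-\ell$ still satisfies (b), and we must show that $F\ge0$.

Choose a minimizer $\mathbf y$ of $F$ and an index $j$ with $\mathbf k^j\preceq\mathbf y$, in such a way that $j$ is as large as possible. If $j=m$, then $\mathbf y=\mathbf k^m$ and $\min F=0$, as required.

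Suppose that $j<m$ and that the step from $\mathbf k^j$ to $\mathbf k^{j+1}$ changes coordinate $i$ from $a$ to $b$. Let $u(t)$ be the value of $F$ at $\mathbf y$ with its $i$th coordinate replaced by $t$. Raise the other coordinates of $\mathbf k^j$ to those of $\mathbf y$, one covering pair at a time. By (b), none of these moves increases the increment of $F$ from $a$ to $b$ in coordinate $i$. Thus

$$u(b)-u(a)\le F(\mathbf k^{j+1})-F(\mathbf k^j)=0.$$

By the choice of $j$, we have $y_i\succeq a$ but $y_i\not\succeq b$. So either $y_i=a$, or we are in the skew case with $a=0$ and $y_i=-b$. In the latter situation, (3) and $u(b)\le u(0)$ force $u(0)\le u(-b)$. Either way, $u(b)\le u(y_i)$. Replacing $y_i$ by $b$ therefore gives a minimizer $\mathbf y'\succeq\mathbf k^{j+1}$, which contradicts the choice of $j$.

(c)⇒(a). The tuples on the left-hand side of (1) or (2) form a chain. Take $\ell$ for this chain. The left-hand side has the same value for $f$ as for $\ell$, and that value is $\ell(\mathbf a)+\ell(\mathbf b)\le f(\mathbf a)+f(\mathbf b)$. ∎

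### 3.3. A dichotomy theorem

**THEOREM 1** (Huber, Krokhin, and Powell [6]). *Let Γ be a core constraint language on a three-element set D. Suppose that, under some naming of the elements of D as $-1,0,1$, one of the following holds:*

(i) *all functions in Γ are submodular on the chain $-1<0<1$;*

(ii) *for some $\alpha\in(0,1]$, all functions in Γ are α-bisubmodular.*

*Then* VCSP(Γ) *is tractable. If there is no such naming, then $\Gamma_c$ satisfies* (MC) *and* VCSP(Γ) *is* NP-*hard.*

*Proof of the tractability part.* Take an instance $\sum_rw_rf_r(\mathbf x_r)$. Its basic LP relaxation has as unknowns a probability distribution $\mu_x$ on D for each variable $x$, and a distribution $\lambda_r$ on the domain of $f_r$ for each $r$. The $i$th marginal of $\lambda_r$ must equal $\mu_x$, where $x$ is the $i$th entry of $\mathbf x_r$. The objective is to minimize $\sum_rw_r\mathbb E_{\lambda_r}f_r$. This program has rational coefficients and polynomial size, and its optimum is at most that of the instance. We prove the reverse inequality by rounding an optimal LP solution.

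First replace each $\mu_x$ by a distribution $\nu_x$ that is supported on a chain in D and gives the same expectation to every member of $L$. In the chain case, take $\nu_x=\mu_x$. In the skew case, put $\varepsilon=\min\{\mu_x(-1),\mu_x(1)/\alpha\}$, and move mass $\varepsilon$ from $-1$ to $0$ and mass $\alpha\varepsilon$ from $1$ to $0$.

For $t\in(0,1]$, let $\varphi_t(x)$ be the least element $a$ of the support of $\nu_x$ with $\nu_x(\{b:b\preceq a\})\ge t$. This is monotone in $t$, and it has distribution $\nu_x$ when $t$ is uniformly random. For each $r$, the tuples $\varphi_t(\mathbf x_r)$ form a chain, so Proposition 2 gives a modular $\ell\le f_r$ that equals $f_r$ on all of them. Then

$$\mathbb E_t\,f_r(\varphi_t(\mathbf x_r))=\mathbb E_t\,\ell(\varphi_t(\mathbf x_r))=\mathbb E_{\lambda_r}\ell\le\mathbb E_{\lambda_r}f_r.$$

The middle equality holds because $\ell$ is a sum of members of $L$. Summing with the weights $w_r$, we see that some $\varphi_t$ costs at most the LP optimum.

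Thus the LP computes the optimal cost. Since fixing variables preserves (1) and (2), we can find an optimal assignment by fixing the variables one at a time, each to a value that keeps the optimal cost unchanged. The algorithm never uses α, so it does not matter whether α is rational. ∎

### 3.4. Proof of the hardness part of Theorem 1

Let Γ be a core, and take the functions $u_a$ from Proposition 1. Call a two-element subset of D an *edge* if it equals $\operatorname{argmin}u$ for some unary $u\in\langle\Gamma_c\rangle$. An *arc* is an ordered pair $(a,b)$ such that $\{a,b\}$ is an edge.

**LEMMA 1.** *Let $D=\{a,b,c\}$. If a nonconstant unary $u\in\langle\Gamma_c\rangle$ has $u(a)\le u(b)\le u(c)$, then $\{a,b\}$ is an edge. Consequently, there are at least two edges.*

*Proof.* Choose the rational $t\ge0$ for which $u+tu_b$ is equal at $a$ and $b$. This function is strictly larger at $c$, since either $t>0$, or $t=0$ and $u$ is nonconstant.

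Applying this to each $u_a$ shows that every element lies in an edge, and one edge cannot cover three elements. ∎

**LEMMA 2.** *Suppose that $D=\{-1,0,1\}$ and that $\{-1,1\}$ is not an edge. After possibly exchanging the names $-1$ and $1$, there is an $\alpha\in(0,1]$ such that every unary $u\in\langle\Gamma_c\rangle$ satisfies* (3).

*Proof.* Consider the points $(u(-1)-u(0),\,u(1)-u(0))$ for all such $u$. They are closed under addition and positive rational scaling, so their closure in $\mathbb R^2$ is a convex cone. By Lemma 1, no $u$ has $0$ as its unique maximizer, so this cone misses the open negative quadrant. Separating the two sets gives reals $p,q\ge0$, not both zero, such that

$$p\,(u(-1)-u(0))+q\,(u(1)-u(0))\ge0$$

for all $u$. Taking $u=u_1$ shows that $p>0$, and taking $u=u_{-1}$ shows that $q>0$. Exchange the names if necessary so that $q\le p$, and put $\alpha=q/p$. ∎

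**LEMMA 3.** *If $\Gamma_c$ does not satisfy* (MC), *then one can choose one arc from each edge so that $\delta_f(e,e')\le0$ for all binary $f\in\langle\Gamma_c\rangle$ and all chosen arcs $e,e'$, equal or not.*

*Proof.* We use the following observation twice. For an edge $\{c,d\}$ and a rational $t$, there is a unary $v\in\langle\Gamma_c\rangle$ such that $v(d)-v(c)=t$ and $v$ exceeds $v(c)$ outside $\{c,d\}$ by as much as we wish. To get it, take a suitable nonnegative multiple of $u_c$ or $u_d$, and add a large multiple of a function that defines the edge.

For arcs $e,e'$, write $e\sim e'$ if $e=e'$ or if $\delta_f(e,e')<0$ for some binary $f\in\langle\Gamma_c\rangle$. Exchanging the variables of $f$ shows that ∼ is symmetric. Also, $e\sim e'$ implies $\bar e\sim\bar e'$.

*The relation ∼ is transitive.* Let $e=(a,b)$, $e'=(c,d)$, and $e''=(a',b')$ be arcs with $\delta_f(e,e')<0$ and $\delta_g(e',e'')<0$. In terms of

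$$A(x)=f(x,d)-f(x,c),\qquad B(z)=g(d,z)-g(c,z),$$

these inequalities say that $A(b)<A(a)$ and $B(b')<B(a')$. So there is a rational $t$ such that, among the four points of $\{a,b\}\times\{a',b'\}$, the quantity $A(x)+B(z)+t$ is negative exactly at $(b,b')$. Take $v$ as above, so large outside $\{c,d\}$ that the following minimum is always attained in $\{c,d\}$:

$$
\begin{aligned}
h(x,z)&=\min_{y\in D}\{f(x,y)+v(y)+g(y,z)\}\\
&=f(x,c)+v(c)+g(c,z)+\min\{0,\,A(x)+B(z)+t\}.
\end{aligned}
$$

Then $h\in\langle\Gamma_c\rangle$. Terms that depend on at most one variable cancel in $\delta_h$, so $\delta_h(e,e'')=A(b)+B(b')+t<0$.

*No arc $e=(a,b)$ has $e\sim\bar e$.* Otherwise some binary $f\in\langle\Gamma_c\rangle$ has $f(a,b)+f(b,a)<f(a,a)+f(b,b)$. Choose $v$ with $v(b)-v(a)=f(a,a)-f(b,b)$. The function

$$h(x,y)=f(x,y)+f(y,x)+v(x)+v(y)$$

has $h(a,b)=h(b,a)<h(a,a)=h(b,b)$. As $\{a,b\}$ is an edge, (MC) holds, contrary to our assumption.

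Thus ∼ is an equivalence relation, and reversal matches its classes in pairs, with no class matched to itself. Choose one class from each pair. This selects exactly one arc from each edge. If $\delta_f(e,e')>0$ for chosen arcs $e,e'$, then $\delta_f(e,\bar e')<0$, so $e\sim\bar e'$. Both $e'$ and $\bar e'$ would then be chosen, a contradiction. ∎

We can now finish. By Proposition 1, it suffices to show that (i) or (ii) holds whenever $\Gamma_c$ fails (MC). Orient the edges as in Lemma 3. Note that the unary and binary functions in Proposition 2(b) belong to $\Gamma_c$ whenever $f\in\Gamma$.

*Case 1: the orientation contains a directed path with two arcs.* Name its vertices so that it is $-1\to0\to1$. Its arcs are the covering pairs of the chain case, so Lemma 3 and Proposition 2 give (i).

*Case 2: there is no such path.* Every orientation of a triangle contains a directed path with two arcs, so by Lemma 1 there are exactly two edges. Name their common element $0$, and the other two elements $-1$ and $1$. Either both arcs leave $0$ or both enter it. Reversing all arcs preserves the conclusion of Lemma 3, so we may assume that the arcs are $(0,-1)$ and $(0,1)$. These are the covering pairs of the skew case, and they remain so if the names $-1$ and $1$ are exchanged. Lemma 3 gives the binary conditions in Proposition 2(b), and Lemma 2 gives the unary conditions with one α for the whole language. Hence (ii) holds.

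This completes the proof of Theorem 1. ∎

## 4. Conclusion and discussion

If a three-element core fails (MC) even after fixing variables, its edges contain an oriented path through all three values. A directed path gives submodularity on a chain. If there is no directed path, the skew bisubmodular case arises, and α is determined by a line supporting the cone of expressible unary functions. We have not revisited the other results of [6], such as the irredundancy of the list of tractable cases.

Given the functions $u_a$, the proof of Lemma 3 works on any finite domain, as does the chain case of Proposition 2. If a language contains all unary functions, then the orientation is a tournament, and so has a directed Hamiltonian path [12]. The argument of Case 1 then shows that either $\Gamma_c$ satisfies (MC) or Γ is submodular on a chain. This recovers the structural part of the finite-valued conservative classification [8, 10].

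For general cores on larger domains, our argument does not reprove the theorem of [14]. It would be interesting to know whether the oriented edges and the cone of unary functions also lead to a short explicit classification on four elements.
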